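# Indirect NRDF over Gaussian Channels with Feedback: Kalman Duality, Critical Bandwidth and Conditions for Achievability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indirect nonanticipative rate distortion function (NRDF) gives a lower bound on the cost of estimating or controlling a partially observable Gauss-Markov system over a channel. We study when zero-delay codes can meet this bound. The plant is time-invariant and possibly unstable, with $p$ states, $m$ sensors, $k$ actuators (or estimated outputs) and a long-run average quadratic cost. The channel is memoryless and Gaussian, has noiseless feedback after every use, and has capacity above the stabilization rate.

We first show that Kalman's duality survives an information constraint: a plant and its transpose have the same rate-cost function. They also have the same least number $r$ of active dimensions, and $r\le\min(m,k)$ for every $p$. We then prove that if arbitrary nonlinear, time-varying, randomized codes approach the bound, a linear code attains it. With $b$ uses of a scalar channel per sample, the bound is tight if and only if $b\ge r$. This gives the exact optimal cost and an optimal linear time-invariant code whenever $b\ge\min(m,k)$. For matrix channels we obtain a criterion in terms of Horn's eigenvalue inequalities. It is sufficient for every plant, and necessary when $m=p$ or $k=p$. Where the bound is not tight, we do not evaluate the gap.

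## I. Introduction

Gorbunov and Pinsker [1] defined the NRDF to measure the information needed to reproduce a process in real time. Tatikonda *et al.* in [2] used it to bound the cost of LQG control over a noisy channel. The bound is met when source and channel are *matched*, in a sense close to that of [4]. A first-order plant is matched to a scalar Gaussian channel, so linear strategies are optimal for it, as Bansal and Başar had shown in [3].

Freudenberg *et al.* in [5] extended this to a class of minimum phase plants. Derpich and Østergaard in [6] treated scalar stationary sources, and Silva *et al.* in [7] treated plants with one sensor and one actuator. In both cases the information optimum is realized by linear filters around a scalar Gaussian channel with feedback.

For multivariate systems, most of the progress concerns the bound itself. Tanaka *et al.* in [8], [9] gave semidefinite representations, and Kostina and Hassibi in [10] gave closed form bounds. Stavrou and Skoglund in [11] characterized the indirect NRDF of a partially observable process through its pre-Kalman filter (pre-KF). Side information was added in [12], [13], and realizations over Gaussian channels were considered in [14].

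The operational question has remained open. The optimal test channel of [11] is written on the $p$-dimensional state, and it assigns unequal rates to its components. A physical channel has its own dimension and its own optimal rates. When can some zero-delay code reconcile the two? Can nonlinear codes do so when linear codes cannot? How many channel uses per sample are needed? The answers below depend on a feature of the model in [11]: the noise that drives the pre-KF has rank $m$, however large $p$ is.

### A. Contributions

Under the assumptions of Section II we obtain the following results.

**(R1)** The rate-cost function is unchanged when sensors are exchanged with actuators and noise covariances with cost weights. Some optimal test channel has at most $\min(m,k)$ active dimensions (Theorem 1).

**(R2)** If the infimum of the cost over all codes equals the bound, then a linear code attains it (Theorem 2).

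**(R3)** With $b$ uses of a scalar channel per sample, the bound is tight exactly when $b\ge r$, where $r$ is the least number of active dimensions (Theorem 3). Thus one use suffices for any plant with a single sensor or a single actuator. Under a full rank condition, which holds in the problem of [11], the bound is tight at all admissible powers exactly when $b\ge\min(m,k)$ (Corollary 1).

**(R4)** For matrix channels, the bound is tight if the rates of an optimal test channel and the waterfilling rates of the channel uses satisfy Horn's inequalities. The converse holds when $\max(m,k)=p$, which includes the problem of [11] (Theorem 4).

*Additional results and comparison to prior art.* Corollary 2 bounds the redundancy of prefix-free codes by $0.255\min(m,k)+1$ bits. It combines (R1) with the dithered quantization method of [25].

Rank bounds have appeared in economics. Maćkowiak *et al.* in [15] showed that one signal suffices for one action. Afrouzi and Yang in [16] bounded the number of signals by the number of actions, and derived first-order conditions like (8) below. The bound $r\le k$ is therefore essentially known. For stationary targets, rank bounds of this kind are also implicit in Jurado's frequency domain solution [17]. These works do not involve a physical channel. The duality in (R1) is similar in spirit to uplink-downlink duality [27].

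Our codes combine successive refinement with feedback [18] and matrix factorizations of the kind used in [19], [20]. The passage to Horn's problem uses a theorem of [21], [22]. Occupation measures of posterior laws were used for zero-delay coding in [24]. Our main new argument is the converse in Appendix C. It applies to sequences of nonlinear codes and allows a singular driving noise.

**Notation.** Logarithms are natural unless bits are specified. We write $|M|$ for a determinant, $\|x\|_M^2=x^TMx$, $h$ for differential entropy and $\mathbb D$ for relative entropy. For two lists with equal sums, padded with zeros, $\mathbf a\prec\mathbf a'$ means that $\mathbf a'$ majorizes $\mathbf a$. For matrices, $\prec$ and $\preceq$ denote the Loewner order.

## II. Problem Statement

Consider the plant
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t=Cx_t+n_t,\qquad t\ge0. \tag{1}$$
The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $n_t\sim\mathcal N(0,\Sigma_n)$ are independent white sequences, with $\Sigma_w\succ0$ and $\Sigma_n\succeq0$. The matrix $C\in\mathbb R^{m\times p}$ has rank $m$, and $(A,C)$ is detectable. Let $\Pi_x$ be the stabilizing solution of
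$$\Pi_x=A(\Pi_x-\bar K\bar K^T)A^T+\Sigma_w,\qquad \bar K=\Pi_xC^T(C\Pi_xC^T+\Sigma_n)^{-1/2}.$$
We take $x_0\sim\mathcal N(0,\Pi_x)$, independent of the noises, so that the pre-KF starts in steady state.

*Cost.* We treat two tasks. In both, $\mathcal J$ is the upper limit of the time average of the expected stage cost.

- **Estimation.** Here $u_t=0$, the decoder outputs $y_t$, and the stage cost is $\|\Xi x_t-y_t\|^2$, where $\Xi\in\mathbb R^{k\times p}$ has rank $k$. The problem of [11] is the case $\Xi=I_p$.
- **Control.** The decoder outputs $u_t$, and the stage cost is $\|x_t\|_{Q_x}^2+\|u_t\|_{Q_u}^2$, with $Q_x\succ0$ and $Q_u\succeq0$. The matrix $B\in\mathbb R^{p\times k}$ has rank $k$, and $(A,B)$ is stabilizable.

For control, let $S$ be the stabilizing solution of
$$S=A^T(S-\bar L^T\bar L)A+Q_x,\qquad \bar L=(B^TSB+Q_u)^{-1/2}B^TS,$$
and put $\Xi=\bar LA$.

*System's operation.* At each time $t$ the channel is used $b$ times in succession:
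$$Y_{t,j}=H_jU_{t,j}+N_{t,j},\qquad j=1,\dots,b. \tag{2}$$
The $H_j$ are fixed real matrices. The $N_{t,j}$ are standard Gaussian vectors, independent of each other, of $x_0$ and of the plant noises. Both ends share an independent random variable $\omega$.

The input $U_{t,j}$ is any measurable function of $z^t$, $\omega$ and all earlier channel outputs. The decoder's output at time $t$ is any measurable function of $\omega$ and the channel outputs up to $Y_{t,b}$. The upper limit of the time average of $\sum_j\mathbb E\|U_{t,j}\|^2$ must not exceed $P$. A code is *linear* if its maps are linear for each $\omega$.

Waterfilling the power $P$ over all eigenmodes of $H_1,\dots,H_b$ gives the capacity $\mathsf C$ per sample. Let $\mathbf c_j$ be the list of positive rates that it assigns to the eigenmodes of $H_j$. We assume throughout that
$$\mathsf C>R_u:=\sum_i\log\max\{1,|\lambda_i(A)|\}.$$
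The *scalar channel* is the case $H_1=\dots=H_b=1$, for which $\mathsf C=\frac b2\log(1+P/b)$.

*Performance.* The quantity of interest is
$$\mathcal J^{\rm op}=\inf\{\mathcal J:\ \text{all codes with power at most }P\}. \tag{3}$$

## III. The Lower Bound on (3)

This section puts the bound of [2], [8]–[11] in the form that we need.

Let $\nu_t\sim\mathcal N(0,I_m)$ be the normalized innovations of the uncontrolled plant, and set
$$G_l=\Xi A^l\bar K,\qquad s_t=\sum_{l=0}^tG_l\nu_{t-l},\qquad D_n=\frac1{n+1}\sum_{t=0}^n\mathbb E\|s_t-y_t\|^2. \tag{4}$$
We exclude the trivial case in which all $G_l$ vanish. Let $\mathcal J^{\min}=\operatorname{tr}\Xi(\Pi_x-\bar K\bar K^T)\Xi^T$ for estimation. For control, add $\operatorname{tr}S\Sigma_w$ to this value.

**Lemma 1** (Reduction to a source). Codes for either task correspond to codes whose encoder reads $\nu$ and whose decoder outputs $y$. The correspondence preserves the channel signals, linearity and time invariance, and
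$$\mathcal J^{\min}+\liminf_nD_n\le\mathcal J\le\mathcal J^{\min}+\limsup_nD_n.$$

*Proof.* Write $x_t=x_t^0+x_t^u$, where $x_t^u$ is the response to past controls and is known at both ends. The encoder can therefore pass between $z^t$ and $\nu^t$. We have $\Xi\,\mathbb E[x_t^0|\nu^t]=s_t$. The filtering error has covariance $\Pi_x-\bar K\bar K^T$ and is independent of $\nu^t$, $\omega$ and the channel noise. This settles estimation.

For control, put $y_t=-(B^TSB+Q_u)^{1/2}u_t-\Xi x_t^u$, which is a causally invertible change of variables. Completing the square shows that the expected cost up to time $n$ is
$$(n+1)(\mathcal J^{\min}+D_n)+\operatorname{tr}S\Pi_x-\mathbb E\|x_{n+1}\|_S^2.$$
This gives the upper inequality. If $\mathcal J<\infty$, the last term is bounded along a subsequence because $Q_x\succ0$. This gives the lower inequality. ∎

**Definition 1** (Indirect NRDF, in distortion-rate form). $D(R)$ is the infimum of $\limsup_n D_n$ over all kernels $\mathbf P(dy_t|y^{t-1},\nu^t)$ such that
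$$\limsup_n\frac1{n+1}\sum_{t=0}^nI(\nu^t;y_t|y^{t-1})\le R.$$

For control, the same changes of variables turn this sum into the directed information from $z$ to $u$. We call $\mathcal J^{\min}+D(R)$ the *rate-cost function*.

Fix a minimal realization $G_l=LF^lK$, of order $d\le p$. Thus $(F,K)$ is controllable, $(L,F)$ is observable, and
$$\zeta_t=F\zeta_{t-1}+K\nu_t,\qquad s_t=L\zeta_t,\qquad \zeta_{-1}=0. \tag{5}$$
Put $W=KK^T$ and $\Theta=L^TL$. For $\Sigma\succ0$ write
$$\Pi=F\Sigma F^T+W. \tag{6}$$
This matrix is positive definite because $[F\ K]$ is onto. Consider the program
$$\text{minimize }\operatorname{tr}\Theta\Sigma\quad\text{subject to}\quad0\prec\Sigma\preceq\Pi,\qquad\tfrac12\log\frac{|\Pi|}{|\Sigma|}\le R. \tag{7}$$

**Lemma 2** (Optimality conditions). Let $R>R_u$. The minimizers of (7) form a nonempty compact set, and the minimum tends to zero as $R\to\infty$. A feasible $\Sigma$ is a minimizer if and only if its rate equals $R$ and there are $\theta>0$ and $\Lambda\succeq0$ such that
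$$\tilde\Pi=F^T\tilde\Sigma F+\Theta,\qquad\Lambda(\Pi-\Sigma)=0, \tag{8}$$
where $\tilde\Sigma=\theta\Pi^{-1}-\Lambda$ and $\tilde\Pi=\theta\Sigma^{-1}-\Lambda$. In that case
$$\operatorname{tr}\Theta\Sigma=\operatorname{tr}W\tilde\Sigma. \tag{9}$$

*Proof.* See Appendix A. ∎

Given a minimizer, we can change the basis in (5) so that $\Pi=I$ and $\Sigma$ is diagonal. We call these *normal coordinates*. In them, $\Lambda\Sigma=\Lambda$ and $F\Sigma F^T=I-W$.

**Definition 2** (Rate spectrum and chains). For $\Gamma\succeq\Gamma'\succ0$, let $\sigma(\Gamma,\Gamma')$ be the list of positive numbers among $\frac12\log\lambda_i(\Gamma\Gamma'^{-1})$. Its length is $\operatorname{rank}(\Gamma-\Gamma')$.

The *rate spectrum* of a minimizer is $\sigma(\Pi,\Sigma)$. We denote by $r(R)$ the least length of a rate spectrum at rate $R$.

A *chain* from $\Gamma_0$ to $\Gamma_b$ is a sequence $\Gamma_0\succeq\dots\succeq\Gamma_b\succ0$ with $\sigma(\Gamma_{j-1},\Gamma_j)=\mathbf c_j$ for all $j$.

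**Lemma 3** (Chains give linear codes). Let $\Gamma^{(t)}\succ0$ for $t\ge-1$. Suppose that for each $t\ge0$ a chain from $F\Gamma^{(t-1)}F^T+W$ to $\Gamma^{(t)}$ is given, possibly depending on $\omega$. Then a linear code has power at most $P$ and satisfies $\mathbb E\|s_t-y_t\|^2\le\mathbb E\operatorname{tr}\Theta\Gamma^{(t)}$ at every $t$. It is time-invariant if the chain is fixed.

*Proof.* By an eigendecomposition, choose $E_j$ with
$$E_j^TE_j=\Gamma_j^{-1}-\Gamma_{j-1}^{-1},\qquad E_j\Gamma_{j-1}E_j^T=\operatorname{diag}(e^{2c_{j,i}}-1).$$
Both ends keep an estimate $\hat\zeta$, initially zero, and multiply it by $F$ at the start of each time step. In use $j$, the encoder drives the active eigenmodes of $H_j$ so that they output $Y=E_j(\zeta_t-\hat\zeta)+N$. Both ends then add $\Gamma_jE_j^TY$ to $\hat\zeta$. After use $b$, the decoder outputs $y_t=L\hat\zeta$.

One use changes the error $e$ to $\Gamma_j\Gamma_{j-1}^{-1}e-\Gamma_jE_j^TN$. Hence a covariance at most $\Gamma_{j-1}$ becomes a covariance at most $\Gamma_j$. Starting from zero error, induction gives these bounds at every use, conditionally on $\omega$. Each eigenmode therefore consumes at most its waterfilling power. ∎

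**Lemma 4** (Lower bound). For $R>R_u$, the minimum in (7) is $D(R)$. Moreover,
$$\mathcal J^{\rm op}\ge\mathcal J^{\min}+D(\mathsf C). \tag{10}$$

*Proof.* See Appendix B. ∎

We say that the bound is *tight* if equality holds in (10). This does not presuppose that the infimum in (3) is attained.

## IV. Duality and the Number of Active Dimensions

We first select a minimizer that never postpones a measurement.

**Proposition 1** (Structural property of (7)). For $R>R_u$, some minimizer satisfies $\Sigma^{-1}-\Pi^{-1}=E^TE$ with $EK$ of full row rank. In particular, $r(R)\le m$.

*Proof.* Take a minimizer of least trace. No other minimizer lies below it in the Loewner order, and this property survives the passage to normal coordinates. Take $E$ of full row rank, so that $\operatorname{ran}E^T=\operatorname{ran}(I-\Sigma)$.

Suppose that this range contains $v\ne0$ with $K^Tv=0$. For $x=\Sigma F^Tv$ we have
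$$Fx=v,\qquad x^T\Sigma^{-1}x=\|v\|^2. \tag{11}$$
Replace $\Sigma$ by $\Sigma-\epsilon xx^T$. Then $\Pi$ becomes $I-\epsilon vv^T$. Both determinants are multiplied by $1-\epsilon\|v\|^2$, so the rate is unchanged. The new difference $I-\Sigma-\epsilon vv^T+\epsilon xx^T$ is positive semidefinite for small $\epsilon>0$, because $v\in\operatorname{ran}(I-\Sigma)$. The objective does not increase. We have found a smaller minimizer, which is a contradiction. ∎

The *transpose* of the control problem is obtained by the substitution
$$(A,B,C,Q_x,Q_u,\Sigma_w,\Sigma_n)\longmapsto(A^T,C^T,B^T,\Sigma_w,\Sigma_n,Q_x,Q_u).$$

**Theorem 1** (Kalman duality under a rate constraint). Let $R>R_u$.

1. The impulse responses $(G_l)$ and $(G_l^T)$ have the same $D(R)$ and the same set of rate spectra.
2. $r(R)\le\min(m,k)$.
3. A control problem and its transpose have the same rate-cost function at $R$ and the same $r(R)$.

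*Proof.* **(1)** The program for $(G_l^T)$ is (7) with $(F,W,\Theta)$ replaced by $(F^T,\Theta,W)$. Let $\Sigma$ be a minimizer of (7), in normal coordinates. We show that the matrix $\tilde\Sigma$ of Lemma 2 solves the transposed program.

First, $\Sigma F$ is stable. Indeed,
$$I=(F\Sigma)(F\Sigma)^T+F(\Sigma-\Sigma^2)F^T+W.$$
If $\Sigma F^Ta=\mu a$ with $|\mu|\ge1$, this identity forces $K^Ta=0$ and $F^Ta=\Sigma F^Ta=\mu a$. Controllability then gives $a=0$. The matrices $\Sigma F^T$ and $\Sigma F$ have the same eigenvalues.

Next, $\Lambda\Sigma=\Lambda$ gives $\tilde\Sigma=\Sigma\tilde\Pi\Sigma+\theta(I-\Sigma)$. Hence (8) becomes the Lyapunov equation
$$\tilde\Pi=(\Sigma F)^T\tilde\Pi(\Sigma F)+\theta F^T(I-\Sigma)F+\Theta,$$
and so $\tilde\Pi\succeq0$. If $\tilde\Pi x=0$, then $Lx=0$, $\Sigma Fx=Fx$ and $\tilde\Pi Fx=0$. The kernel of $\tilde\Pi$ is thus an $F$-invariant subspace of $\ker L$, and it is trivial by observability. Therefore $\tilde\Pi\succ0$ and $\tilde\Sigma\succ0$.

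Write $\Sigma=\operatorname{diag}(\Sigma_1,I)$ with $\Sigma_1\prec I$. Then $\Lambda=\operatorname{diag}(0,\Lambda_2)$, and
$$\tilde\Sigma=\operatorname{diag}(\theta I,\ \theta I-\Lambda_2),\qquad\tilde\Pi=\operatorname{diag}(\theta\Sigma_1^{-1},\ \theta I-\Lambda_2).$$
By (8), $\tilde\Sigma$ is feasible for the transposed program, and $\sigma(\tilde\Pi,\tilde\Sigma)=\sigma(\Pi,\Sigma)$. Put
$$\tilde\Lambda=\operatorname{diag}\big(0,\ \theta(\theta I-\Lambda_2)^{-1}-I\big)\succeq0.$$
Then $\tilde\Lambda(\tilde\Pi-\tilde\Sigma)=0$, $\theta\tilde\Pi^{-1}-\tilde\Lambda=\Sigma$ and $\theta\tilde\Sigma^{-1}-\tilde\Lambda=\Pi$. The remaining condition in (8) for the transposed program is exactly (6). So $\tilde\Sigma$ is a minimizer, and (9) shows that the two minima agree. Exchanging the two programs gives equality of the sets of spectra.

**(2)** Apply Proposition 1 to both programs and use (1).

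**(3)** Transposition exchanges $(\Pi_x,\bar K)$ with $(S,\bar L^T)$. It therefore transposes $G_l=\bar LA^{l+1}\bar K$. It also preserves
$$\mathcal J^{\min}=\operatorname{tr}S\Pi_x-\operatorname{tr}\big[(S-\bar L^T\bar L)A(\Pi_x-\bar K\bar K^T)A^T\big].\qquad∎$$

## V. Characterization of Tightness and Optimal Codes

Lemma 3 builds codes from chains. The next result extracts chains from arbitrary codes that approach the bound.

**Proposition 2** (Structure forced by tightness). Suppose that the bound is tight. Fix any minimizer $\Sigma$ at $R=\mathsf C$, with multiplier $\Lambda$, in normal coordinates, and put $T=\Sigma F^T$.

There are a random matrix $\Gamma\succ0$ and a random chain from $\Gamma_0=F\Gamma F^T+W$ to $\Gamma_b$ such that $\Gamma_b$ has the same law as $\Gamma$ and $\mathbb E\operatorname{tr}\Theta\Gamma=D(\mathsf C)$. Almost surely,
$$e^T(\Gamma^{-1}-\Sigma^{-1})e=(Fe+K\nu)^T(\Gamma_0^{-1}-I)(Fe+K\nu)\quad\text{for all }e,\nu, \tag{12}$$
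and
$$\Gamma-\Sigma=T(\Gamma_0-I)T^T,\qquad\Lambda\Gamma_b=\Lambda\Gamma_0. \tag{13}$$

*Proof.* See Appendix C. ∎

**Theorem 2** (Linear codes suffice for tightness). If the bound is tight, then a linear code attains it. Its gains may vary with time and with $\omega$.

*Proof.* Use $\omega$ to draw $\Gamma^{(-1)}$ with the law of $\Gamma$. At time $t$, draw a chain from its conditional law given $\Gamma=\Gamma^{(t-1)}$, and call its endpoint $\Gamma^{(t)}$. Every $\Gamma^{(t)}$ has the law of $\Gamma$. Apply Lemmas 3 and 1. ∎

We now decide when a chain exists.

**Definition 3** (Horn sum). A list $\mathbf R$ is a *Horn sum* of $\mathbf c_1,\dots,\mathbf c_b$ if there are positive semidefinite Hermitian matrices, with nonzero eigenvalues $\mathbf c_1,\dots,\mathbf c_b$ respectively, whose sum has nonzero eigenvalues $\mathbf R$.

This condition amounts to equality of traces and a finite explicit system of linear inequalities, known as Horn's inequalities [23].

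**Lemma 5** (Existence of chains). A chain from $\Gamma$ to $\Gamma'$ exists if and only if $\mathbf R=\sigma(\Gamma,\Gamma')$ is a Horn sum of $\mathbf c_1,\dots,\mathbf c_b$. The condition reduces to:

1. $\mathbf R=\mathbf c_1$, if $b=1$;
2. $(c_1,\dots,c_b)\prec\mathbf R$, if use $j$ is scalar with rate $c_j$ for every $j$;
3. $\mathbf R\prec b\,\mathbf c$, if all $\mathbf c_j$ equal $\mathbf c$ and $\mathbf R$ has length at most $b$.

*Proof.* We use Klyachko's theorem [21], in the form proved for real matrices in [22]. Let $\mathbf a_0,\dots,\mathbf a_b\in\mathbb R^d$. Then the following are equivalent:

- There are real $d\times d$ matrices $Z_j$ with singular values $e^{\mathbf a_j}$, $1\le j\le b$, whose product has singular values $e^{\mathbf a_0}$.
- There are Hermitian $d\times d$ matrices with eigenvalues $\mathbf a_j$, $1\le j\le b$, whose sum has eigenvalues $\mathbf a_0$.

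The matrices in Definition 3 can be taken $d\times d$, by restricting them to the range of their sum and padding with zeros.

Given a chain, take $Z_j=\Gamma_{j-1}^{1/2}\Gamma_j^{-1/2}$. Conversely, given the $Z_j$, put $V_j=Z_1\cdots Z_j$ and $V_0=I$. Multiply $Z_1$ on the left by an orthogonal matrix so that $V_bV_b^T=\Gamma^{1/2}\Gamma'^{-1}\Gamma^{1/2}$, and set $\Gamma_j^{-1}=\Gamma^{-1/2}V_jV_j^T\Gamma^{-1/2}$. Then $\Gamma_{j-1}\Gamma_j^{-1}$ is similar to $Z_jZ_j^T$, so this is a chain.

Case 1 is immediate. In case 2, the matrix $\sum_ja_ja_j^*$ has the same nonzero eigenvalues as the Gram matrix of the vectors $a_j$. The diagonal of that Gram matrix is $(c_j)$, so the Schur–Horn theorem applies.

In case 3, necessity is Ky Fan's inequality. For sufficiency, let $q\le b$ be the length of $\mathbf R$. Majorization forces $\mathbf c$ to have length at most $q$. By Schur–Horn, some Hermitian $q\times q$ matrix $M$ has nonzero eigenvalues $\mathbf c$ and diagonal $\mathbf R/b$. With $Z=\operatorname{diag}(e^{2\pi il/b})_{l=1}^q$, we get $\sum_{j=1}^bZ^jMZ^{-j}=\operatorname{diag}\mathbf R$. ∎

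**Theorem 3** (Critical bandwidth). For the scalar channel, the bound is tight if and only if $b\ge r(\mathsf C)$. In that case a linear time-invariant code attains it.

*Proof.* If $b\ge r(\mathsf C)$, a rate spectrum of least length majorizes the constant list $(\mathsf C/b,\dots,\mathsf C/b)$. Lemmas 5, 3 and 1 give the code.

Conversely, suppose that the bound is tight. Take $\Sigma$ and $E$ from Proposition 1, and let $q\ge r(\mathsf C)$ be the number of rows of $E$. Apply Proposition 2, and fix a realization of the sequence in the proof of Theorem 2 for which (12) holds at every step. Each matrix
$$J_t=(\Gamma^{(t)})^{-1}-(F\Gamma^{(t-1)}F^T+W)^{-1}$$
has rank at most $b$.

Now regard $\nu_0,\dots,\nu_n$ in (5) as free variables. By (12), the following sum telescopes:
$$\sum_{t=0}^n\zeta_t^T(J_t-E^TE)\zeta_t=\zeta_n^T\big((\Gamma^{(n)})^{-1}-\Sigma^{-1}\big)\zeta_n.$$
The quadratic form $\sum_t\|E\zeta_t\|^2$ therefore has rank at most $(n+1)b+d$. On the other hand, the map $(\nu_t)\mapsto(E\zeta_t)$ is block triangular, with surjective diagonal blocks $EK$. So this form has rank $(n+1)q$. Letting $n\to\infty$ gives $q\le b$. ∎

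**Remark 1** (On Theorem 3). The proof, applied to a channel with $r(R)$ uses and capacity $R$, shows that a minimizer of least trace has exactly $r(R)$ active dimensions. Thus $r(R)$ is obtained from two convex programs.

**Corollary 1** (Optimal cost). Consider the scalar channel.

1. If $b\ge\min(m,k)$, then at every power with $\mathsf C>R_u$,
$$\mathcal J^{\rm op}=\mathcal J^{\min}+D\Big(\frac b2\log\Big(1+\frac Pb\Big)\Big),$$
and a linear time-invariant code is optimal among all codes. In the control task, the plant and its transpose then have the same optimal cost.
2. Suppose that $G(z)=L(I-z^{-1}F)^{-1}K$ has rank $\min(m,k)$ for some $z$. If $b<\min(m,k)$, then (10) is strict at all sufficiently large powers.

The rank condition in part 2 holds for estimation with $\Xi=I_p$, since then $G_0=\bar K$.

*Proof.* Part 1 follows from Theorems 1 and 3.

For part 2, take the linear time-invariant code for a scalar channel with $r=r(R)$ uses and capacity $R$. Its transfer function from $\nu$ to $y$ has rank at most $r$. Its error dynamics $\Sigma\Pi^{-1}F$ are stable, by the proof of Theorem 1. Parseval's identity and the Eckart–Young theorem give
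$$D(R)\ge\frac1{2\pi}\int_{-\pi}^{\pi}\sum_{l>r}\lambda_l\big(G(e^{i\phi})^*G(e^{i\phi})\big)\,d\phi,$$
with eigenvalues in decreasing order. For $r<\min(m,k)$, the right side is bounded below by a positive number that does not depend on $R$. Since $D(R)\to0$, we have $r(R)=\min(m,k)$ for large $R$. Apply Theorem 3. ∎

**Theorem 4** (Matching law for matrix channels). Let $\mathbf R$ be the rate spectrum of any minimizer at $R=\mathsf C$.

1. If $\mathbf R$ is a Horn sum of $\mathbf c_1,\dots,\mathbf c_b$, then a linear time-invariant code attains the bound.
2. If $\max(m,k)=p$ and $\mathbf R$ is not such a Horn sum, then (10) is strict.

*Proof.* Part 1 follows from Lemmas 5, 3 and 1.

For part 2, suppose that the bound is tight. We show that $\Gamma=\Sigma$ almost surely in Proposition 2. Then $\Gamma_b=\Sigma$ as well, so there is a chain from $\Pi$ to $\Sigma$, and Lemma 5 applies.

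By (12), the form $\Gamma_0^{-1}-I$ is invariant under translations along $\operatorname{ran}K$. Hence $\Gamma_0K=K$, and the range of $\Gamma_0-I$ lies in $\mathcal V=\ker K^T$.

If $m=p$, then $\bar K$ is invertible, so $K$ is onto and $\mathcal V=\{0\}$. Thus $\Gamma_0=I$, and (13) gives $\Gamma=\Sigma$.

If $k=p$, then $G$ has a realization with an invertible output matrix: $(A,\bar K,\Xi)$ for estimation, and $(A,A\bar K,\bar L)$ for control. Hence $L$ is injective and $\Theta\succ0$. For $v\in\mathcal V$, evaluate (8) at $x=Tv$ and use (11). This gives
$$\|v\|_\Lambda^2=\|Tv\|_\Lambda^2+\|Tv\|_\Theta^2,\qquad FTv=v.$$
So $\Lambda^{1/2}$ is injective on $\mathcal V$, and on $\mathcal V$ we have $\Lambda^{1/2}T=Z\Lambda^{1/2}$ for a fixed matrix $Z$ of norm $\beta<1$.

Put $g(\Gamma)=\|\Lambda^{1/2}(\Gamma-\Sigma)\Lambda^{1/2}\|$. By (13) and $\Lambda\Sigma=\Lambda$,
$$g(\Gamma)\le\beta^2\|\Lambda^{1/2}(\Gamma_0-I)\Lambda^{1/2}\|=\beta^2g(\Gamma_b).$$
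The finite random variables $g(\Gamma)$ and $g(\Gamma_b)$ have the same law, so both vanish. Injectivity on $\mathcal V$ gives $\Gamma_0=I$, and again $\Gamma=\Sigma$. ∎

The bound on $r$ also applies to the noiseless digital link of [11].

**Corollary 2** (Prefix-free codes). For $R>R_u$, a zero-delay prefix-free code with shared dither achieves cost at most $\mathcal J^{\min}+D(R)$, with expected length at most
$$\frac R{\log2}+\frac{\min(m,k)}2\log_2\frac{\pi e}6+1\quad\text{bits per sample}.$$

*Proof.* Take the linear code for $r=r(R)$ scalar uses, each of rate $R/r$. As in [25], replace each use by a subtractively dithered uniform quantizer with step $\sqrt{12}$. Each quantization error has unit variance and is independent of the source and of all earlier errors. Second moments are therefore unchanged. Given its dither, each index has entropy $h(Y)-\log\sqrt{12}\le R/r+\frac12\log(\pi e/6)$, where $Y$ is the reconstructed value [28]. Encode the $r$ indices jointly, given their dithers, and use $r\le\min(m,k)$. ∎

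## VI. Examples

**Example 1** (Equal capacity, different optimal costs). Consider estimation with $A=0$, $C=\Xi=I_2$, $\Sigma_n=0$ and $\Sigma_w=\operatorname{diag}(16,4)$. Take $F=0$, $K=I_2$ and $L=\operatorname{diag}(4,2)$. At 3 bits per sample, $\Sigma=\operatorname{diag}(1/16,1/4)$, $D=2$ and $\mathbf R=(2,1)$ bits. All four channels below have capacity 3 bits.

| Channel per sample | Waterfilling rates (bits) | Optimal cost |
|---|---|---|
| One scalar use | $(3)$ | $>2$ |
| Two successive scalar uses, equal gains | $(1.5),\ (1.5)$ | $2$ |
| Two successive scalar uses, unequal gains | $(2.5),\ (0.5)$ | $>2$ |
| One use with $H_1=I_2$ | $(1.5,\ 1.5)$ | $>2$ |

In the second row, Lemma 3 applies with $E_1=(\sqrt5,\sqrt2)$ and $E_2=(\sqrt{10},-1)$. Each use has power 7, and $E_1^TE_1+E_2^TE_2=\operatorname{diag}(15,3)$.

**Example 2** (The assumption in Theorem 4, part 2). Consider estimation with
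$$A=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad C=(1,0),\qquad\Xi=(0,1),\qquad\Sigma_w=I_2,\qquad\Sigma_n=0.$$
Here $m=k=1<p$ and $s_t=\nu_{t-1}$. Take $\zeta_t=(\nu_t,\nu_{t-1})^T$. Since $|\Pi|=\Sigma_{11}$ and $|\Sigma|\le\Sigma_{11}\Sigma_{22}$, we have $D(R)\ge e^{-2R}$. Every matrix $\operatorname{diag}(e^{-2\alpha R},e^{-2R})$ with $0\le\alpha\le1$ attains this value.

Both $(R)$ and $(R/2,R/2)$ are therefore rate spectra. The bound is tight for one use with $H_1=I_2$, although the first spectrum fails the Horn condition. So the assumption $\max(m,k)=p$ cannot simply be removed.

## VII. Conclusions and Open Problems

For time-invariant plants and memoryless Gaussian feedback channels with capacity above the stabilization rate, the indirect NRDF can be approached only when a linear code attains it. Over a scalar channel, this happens exactly when the number of uses per sample reaches $r(\mathsf C)$. That number is invariant under Kalman's duality, and it exceeds neither the number of sensors nor the number of actuators.

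Two questions remain. Our converse rests on compactness and gives no numerical estimate of a strict gap. For matrix channels with $\max(m,k)<p$, Theorem 2 reduces tightness to linear codes, but we have no finite necessary and sufficient test.

## Appendix A: Proof of Lemma 2

Let $\rho(\Sigma)=\log|\Pi|-\log|\Sigma|$. Its second derivative in a symmetric direction $X$ is $\operatorname{tr}(\Sigma^{-1}X)^2-\operatorname{tr}(MX)^2$, where $0\preceq M=F^T\Pi^{-1}F\preceq\Sigma^{-1}$. Hence (7) is convex.

*Strict feasibility.* For small $\gamma>0$, the matrix $\Sigma_\gamma=\sum_{l\ge0}\gamma^{l+1}F^lW(F^T)^l$ is positive definite and satisfies $\Sigma_\gamma=\gamma\Pi_\gamma\prec\Pi_\gamma$. It tends to zero with $\gamma$, which proves the claim about $R\to\infty$.

Next, take the steady-state filtering covariance for observations $\epsilon\zeta_t$ in standard Gaussian noise. It satisfies $0\prec\Sigma\preceq\Pi$. The spectral factorization given by this filter [26], together with Jensen's formula, yields
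$$\rho=2\sum_i\log\max\{1,|\lambda_i(F)|\}+\frac1{2\pi}\int_{-\pi}^\pi\log|I+\epsilon^2\Phi W\Phi^*|\,d\phi,\qquad\Phi=(e^{i\phi}I-F)^{-1}.$$
The eigenvalues of $F$ are among those of $A$, and the integral tends to zero with $\epsilon$. So $\rho<2R$ for small $\epsilon$. A convex combination with a small weight on $\Sigma_\gamma$ is strictly feasible.

*Compactness.* A feasible $\Sigma$ satisfies $\Sigma\succeq e^{-2R}(F\Sigma F^T+W)$. Iteration and controllability bound it below by a fixed positive definite matrix. The same inequality gives $\operatorname{tr}\Theta F^l\Sigma(F^T)^l\le e^{2Rl}\operatorname{tr}\Theta\Sigma$. By observability, the sublevel sets of the objective are bounded, and hence compact.

*Multipliers.* The KKT conditions for $\operatorname{tr}\Theta\Sigma+\theta\rho(\Sigma)+\operatorname{tr}\Lambda(\Sigma-\Pi)$ are necessary and sufficient, and they give (8). If $\theta=0$, then $\Sigma$ would be optimal without the rate constraint. This is impossible, because $\operatorname{tr}\Theta\Sigma>0$ while $\Sigma_\gamma\to0$. So $\theta>0$ and the rate constraint is active.

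Finally, $\Lambda\Sigma=\Lambda\Pi$ gives $\tilde\Pi\Sigma=\tilde\Sigma\Pi$. Therefore
$$\operatorname{tr}\Theta\Sigma=\operatorname{tr}\tilde\Pi\Sigma-\operatorname{tr}\tilde\Sigma(\Pi-W)=\operatorname{tr}W\tilde\Sigma.\qquad∎$$

## Appendix B: Proof of Lemma 4

Fix a minimizer in normal coordinates, and let $D^*=\operatorname{tr}\Theta\Sigma$.

*Step 1: Two estimates.* For a family of kernels, let $\mathcal F_t$ be generated by $y^t$. For a code, let it be generated by $\omega$ and the channel outputs up to time $t$. In both cases the future innovations are independent of $(\nu^t,\mathcal F_t)$. Hence $\mathcal I_t=I(\nu^t;\mathcal F_t)$, with $\mathcal I_{-1}=0$, satisfies
$$\mathcal I_t-\mathcal I_{t-1}=I(\nu^t;\mathcal F_t|\mathcal F_{t-1})\ge I(\zeta_t;\mathcal F_t|\mathcal F_{t-1}).$$
For a code, the usual converse for a memoryless channel with feedback bounds $\mathcal I_n/(n+1)$ by the capacity at the average power used up to time $n$.

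There is a constant $\kappa$, depending only on (5), such that for $t\ge d-1$,
$$\begin{aligned}\mathbb E\|\zeta_t-\mathbb E[\zeta_t|\mathcal F_t]\|^2&\le\kappa\Big(1+\sum_{l=0}^{d-1}\mathbb E\|s_{t-l}-y_{t-l}\|^2\Big),\\ h(\zeta_t|\mathcal F_t)&\ge-\kappa-(\mathcal I_t-\mathcal I_{t-d}).\end{aligned} \tag{14}$$
For the first estimate, observability expresses $\zeta_t$ as a fixed linear function of the last $d$ values of $s$ and $\nu$. Replace $s$ by $y$ and $\nu$ by zero. For the second, controllability shows that the last $d$ innovations add a fixed nondegenerate Gaussian vector to $\zeta_t$, independent of $(\zeta_{t-d},\mathcal F_{t-d})$. Further conditioning on $\mathcal F_t$ lowers the entropy by at most $\mathcal I_t-\mathcal I_{t-d}$.

*Step 2: A one-step identity.* Let $\mu$ and $\mu'$ be random centered probability measures on $\mathbb R^d$. Assume that their entropies are integrable and that their expected covariance matrices $M$ and $M'$ are finite. Let $\mu_0$ be the law of $X=Fe+K\nu$ when $(e,\nu)\sim\mu\otimes\mathcal N(0,I)$. Its expected covariance is $M_0=FMF^T+W$. Define
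$$\begin{aligned}\mathcal I&=\mathbb Eh(\mu_0)-\mathbb Eh(\mu'),\\ \delta&=\mathbb E\,\mathbb D(\mu\|\mathcal N(0,\Sigma))-\mathbb E\,\mathbb D(\mu_0\|\mathcal N(0,I)),\\ V(\mu)&=\operatorname{tr}(\Lambda+\Theta)M-2\theta\,\mathbb Eh(\mu).\end{aligned}$$
Data processing gives $\delta\ge0$. We claim that
$$2\theta(\mathcal I-R)+\operatorname{tr}\Theta M'-D^*=V(\mu')-V(\mu)+2\theta\delta+\operatorname{tr}\Lambda(M_0-M'). \tag{15}$$
Indeed,
$$\delta=\mathbb Eh(\mu_0)-\mathbb Eh(\mu)-R+\tfrac12(\operatorname{tr}\Sigma^{-1}M-\operatorname{tr}M_0).$$
After substitution, the right side of (15) becomes
$$2\theta(\mathcal I-R)+\operatorname{tr}\Theta M'+\operatorname{tr}(\tilde\Pi-\Theta)M-\operatorname{tr}\tilde\Sigma M_0.$$
By (8) and (9), the last two terms sum to $-D^*$.

*Step 3: Converse.* Suppose that $\limsup_n\mathcal I_n/(n+1)\le R$. Apply (15) for $d\le t\le n$. Take for $\mu$ the centered law of $\zeta_{t-1}$ given $\mathcal F_{t-1}$, and for $\mu'$ the centered law of $\zeta_t$ given $\mathcal F_t$. Then
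$$M'\preceq M_0,\qquad\mathcal I\le\mathcal I_t-\mathcal I_{t-1},\qquad\operatorname{tr}\Theta M'\le\mathbb E\|s_t-y_t\|^2.$$
The values of $V$ telescope, and the initial one is finite. Along any subsequence on which $D_n$ is bounded, (14) shows that the final error covariance is $O(n)$. The final entropy is then at most $O(\log n)$, so the final value of $V$ is at least $-O(\log n)$. Dividing by $n+1$ gives $\liminf_n D_n\ge D^*$.

*Step 4: Achievability.* Let $(R_i)$ be the rate spectrum of the minimizer. Take $b=1$, $H_1=\operatorname{diag}(e^{R_i})$ and $P=\sum_i(1-e^{-2R_i})$. The waterfilling rates are then the $R_i$. The code of Lemma 3 induces kernels with information rate at most $R$ and distortion at most $D^*$. Thus $D(R)=D^*$. Step 3 with $R=\mathsf C$ and Lemma 1 now give (10). ∎

## Appendix C: Proof of Proposition 2

Put $R=\mathsf C$. By tightness and Lemma 1, there are codes and horizons $n\to\infty$ with average power at most $P+o(1)$ and $D_n\le D(R)+o(1)$.

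*Step 1: A stationary limit.* For each of these codes, draw $t$ independently and uniformly from $\{d,\dots,n\}$. Let $X=\zeta_t-\mathbb E[\zeta_t|\mathcal F_{t-1}]$ and $Y_j=Y_{t,j}$. Define the following random objects:

- $\mu$ and $\mu'$, as in Step 3 of Appendix B;
- $\tau_j$, the law of $(X,U_{t,j})$ given the decoder's information before use $j$;
- $\mu_j$, the law of $X$ given the decoder's information after $j$ uses, for $0\le j\le b$;
- $\iota$, the mean of $\mu_b$.

Let $\varphi$ be the standard Gaussian density. These objects satisfy four relations:

- **(a)** $\mu_0$ is the image of $\mu\otimes\mathcal N(0,I)$ under $[F\ K]$, and $\mu_b$ is $\mu'$ translated by $\iota$.
- **(b)** The first marginal of $\tau_j$ is $\mu_{j-1}$.
- **(c)** Given $(\mu,\tau_1,Y_1,\dots,\tau_j)$, the output $Y_j$ has density $y\mapsto\int\varphi(y-H_ju)\,\tau_j(dx,du)$.
- **(d)** $\mu_j$ is the normalized first marginal of $\varphi(Y_j-H_ju)\,\tau_j(dx,du)$.

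By (14) and the power constraint, all expected second moments are bounded uniformly in $n$. The joint laws are therefore tight, when spaces of measures carry the weak topology. Pass to a subsequential limit and keep the same notation.

Relations (a), (b) and (d) persist because the maps involved are continuous. Relation (c) persists when tested against bounded continuous functions. Before the limit, the laws of $\mu$ and $\mu'$ differ by at most $1/(n-d+1)$ in total variation. In the limit they are equal.

By Skorokhod's representation and Fatou's lemma, the expected second moments are finite in the limit, and
$$\operatorname{tr}\Theta M'\le D(R),\qquad\sum_j\mathbb E\int\|u\|^2\,d\tau_j\le P.$$
Almost surely, the second moments of the approximating measures are bounded along some subsequence. Hence $\mu$ and $\mu'$ remain centered. By (14), $\mathbb E\,\mathbb D(\mu\|\mathcal N(0,I))$ is bounded before the limit, and it stays finite by lower semicontinuity.

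By (b)–(d), the measures $\mu_0,\dots,\mu_b$ form a martingale. It follows that $M'\preceq M_0$. By convexity of relative entropy, all the entropies $h(\mu_j)$ are integrable.

*Step 2: Equality conditions.* Let $Q_j$ be the covariance of the input under $\tau_j$. A subscript $\tau_j$ will mean that $(X,U)\sim\tau_j$ and $Y=H_jU+N$. Then
$$\mathcal I=\sum_j\mathbb E\,I_{\tau_j}(X;Y)\le\sum_j\mathbb E\,I_{\tau_j}(U;Y)\le\sum_j\tfrac12\mathbb E\log|I+H_jQ_jH_j^T|\le\mathsf C. \tag{16}$$
So the left side of (15) is nonpositive. Its right side is nonnegative, because $V(\mu')=V(\mu)$. Therefore equality holds throughout (16), and
$$\delta=0,\qquad\operatorname{tr}\Lambda(M_0-M')=0,\qquad\operatorname{tr}\Theta M'=D(R). \tag{17}$$

The first equality in (16) gives $I_{\tau_j}(U;Y|X)=0$. Hence, almost surely, $H_jU=f_j(X)$ under $\tau_j$, for a measurable function $f_j$ that depends on $\tau_j$. The last equality and the strict concavity of the log-determinant show that $H_jQ_jH_j^T$ equals its waterfilling value almost surely.

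To use $\delta=0$, put $\eta=(e-TX,\ \nu-K^TX)$, where $X=Fe+K\nu$. Under $\mathcal N(0,\Sigma)\otimes\mathcal N(0,I)$, the vector $\eta$ is Gaussian and independent of $X$. By the chain rule for relative entropy, $\delta=0$ means that $\eta$ has this same conditional law given $X$ under $\mu\otimes\mathcal N(0,I)$. Consequently, almost surely,
$$\mu=(T\mu_0)*\mathcal N(0,\Sigma-TT^T),\qquad\frac{d\mu}{d\mathcal N(0,\Sigma)}(e)=\frac{d\mu_0}{d\mathcal N(0,I)}(Fe+K\nu) \tag{18}$$
for almost all $(e,\nu)$. Here $T\mu_0$ is the image of $\mu_0$ under $T$.

*Step 3: Every posterior has a fixed Gaussian factor.* Say that a measure *has factor* $\Omega$ if it is a convolution with $\mathcal N(0,\Omega)$. This property is preserved by translations and mixtures.

Suppose that $\mu$ has factor $\Omega$ almost surely. Then so do $\mu'$ and $\mu_b$, and so does every $\mu_j$, by the martingale property. By (18), $\mu$ then has factor $\Sigma-TT^T+T\Omega T^T$. Starting from $\Omega=0$ and iterating, we find that all these measures have factor
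$$\Omega_*=\sum_{l=0}^{d-1}T^l(\Sigma-TT^T)(T^T)^l.$$

This matrix is positive definite. Indeed, let $\Omega_*a=0$ and $a_l=(T^T)^la$. For $l<d$ we have $\Sigma a_l=Ta_{l+1}$, that is, $a_l=F^Ta_{l+1}$. Then
$$a_{l+1}=F\Sigma a_l=(I-W)a_{l+1},$$
so $K^Ta_{l+1}=0$. Thus $K^T(F^T)^ia_d=0$ for $0\le i<d$. Controllability gives $a_d=0$, and hence $a=0$.

A density with factor $\Omega_*$ is $\exp(-\frac12x^T\Omega_*^{-1}x)$ times a Laplace transform. So each of our measures has a smooth log-density $\ell$ on $\mathbb R^d$, and
$$\nabla^2\ell\succeq-\Omega_*^{-1}. \tag{19}$$

*Step 4: The encoders are affine.* Fix $\tau_j$ outside a null set, and let $\ell_{j-1}$ be the log-density of $\mu_{j-1}$. By (d), the posterior after output $y$ has log-density
$$\ell^y(x)=\ell_{j-1}(x)+y^Tf_j(x)-\tfrac12\|f_j(x)\|^2+\text{const}(y). \tag{20}$$
The output density is positive everywhere. So for Lebesgue-almost every $y$, the function $\ell^y$ has a smooth version satisfying (19).

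Subtracting (20) at such values of $y$ shows that $f_j$ has a smooth version. At any fixed $x$, the Hessian $\nabla^2\ell^y(x)$ is then an affine function of $y$ that is bounded below on a dense set. Its linear part must vanish. Hence every component of $f_j$ has zero Hessian, and $f_j(x)=E_jx+\text{const}$.

*Step 5: The posteriors are Gaussian.* Let $\ell$ be the log-density of $\mu$. Let $\mathcal S$ be the deterministic subspace of vectors $v$ for which $\partial_v\nabla^2\ell\equiv0$ almost surely.

The same subspace is obtained from $\mu'$, which has the same law as $\mu$, and from its translate $\mu_b$. It is also obtained from $\mu_0$, because by Step 4 each update (20) adds only a quadratic polynomial.

Take logarithms in the second identity of (18), which now holds everywhere. Take the Hessian in $(e,\nu)$, and differentiate in a direction $(v,c)$ with $v\in\mathcal S$ and $c\in\mathbb R^m$. The left side gives zero. Since $[F\ K]$ is onto, the right side shows that $Fv+Kc\in\mathcal S$. Controllability gives $\mathcal S=\mathbb R^d$. Therefore $\mu$ and all the $\mu_j$ are nondegenerate Gaussian measures almost surely.

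*Step 6: The chain.* Let $\Gamma$ and $\Gamma_j$ be the covariances of $\mu$ and $\mu_j$. Then $\Gamma_0=F\Gamma F^T+W$, and $\Gamma_b$ has the same law as $\Gamma$. By (20),
$$\Gamma_j^{-1}=\Gamma_{j-1}^{-1}+E_j^TE_j,\qquad E_j\Gamma_{j-1}E_j^T=H_jQ_jH_j^T.$$
The last matrix has its waterfilling value, so $\sigma(\Gamma_{j-1},\Gamma_j)=\mathbf c_j$.

The two identities in (18) give the first identity in (13) and the identity (12). Finally, (17) gives $\mathbb E\operatorname{tr}\Theta\Gamma=D(\mathsf C)$ and $\mathbb E\operatorname{tr}\Lambda(\Gamma_0-\Gamma_b)=0$. Since $\Gamma_0\succeq\Gamma_b$, the second identity in (13) follows. ∎
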